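# Exact tuning conditions for the oracle properties of the adaptive LASSO in multiphase quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ciuperca's adaptive LASSO quantile estimator for a regression with change-points. It penalizes a segment of $k$ observations with a tuning parameter $\lambda_k$ and with weights of power $g$. The parameters and the known number of phases are fixed, and each phase has at least $n^a$ observations, $a>1/2$. The design is deterministic, bounded and nondegenerate on long intervals. The errors are independent, with a continuous positive density near the quantile, and need no moments.

Let $(\lambda_k)$ be nondecreasing and satisfy the usual single-phase conditions. We prove that the oracle properties hold in all these models if and only if $\lambda_{2k}-\lambda_k$ is bounded, so that the tuning parameter can grow at most logarithmically. If $(\lambda_k)$ is also subadditive, sparsity alone holds in all these models if and only if $g\ge1$. For $\lambda_k=k^\beta$, $\beta>0$, and phase lengths of order $n$, the estimation error is $o_P(n^{-(1-\beta)/2})$, and this bound cannot be improved. The counterexamples have asymptotically orthonormal designs.

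For a polynomial phase followed by a plateau, we find the critical values of $\beta$ and $g$. Locating the change-points without the penalty restores the oracle properties for every $g>0$.

## 1. Introduction

Consider the regression with $K+1$ phases
$$
Y_i=X_i^t\phi_r^0+\varepsilon_i,\qquad l^0_{r-1}<i\le l^0_r,\qquad r=1,\dots,K+1, \tag{1}
$$
where $X_i\in\mathbb R^p$, $l_0^0=0$, $l^0_{K+1}=n$, and the change-points $l^0_1,\dots,l^0_K$ are unknown. In phase $r$, the error has an unknown $\tau$th quantile $b_r^0$, for a given $\tau\in(0,1)$. At a change-point, the quantile and the regression parameters may change together.

An estimator has the oracle properties if it finds the zero coefficients with probability tending to 1 (sparsity), and if it estimates the others with the Gaussian limit law available when the zeros and the change-points are known.

The adaptive LASSO of Zou (2006) penalizes a sample of size $k$ by $\lambda_k\sum_j|\phi_j|/|\hat\phi_j|^g$, where $\hat\phi$ is an unpenalized estimator and $g>0$. For a quantile regression with one phase, Wu and Liu (2009) obtain the oracle properties under the condition
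$$
\lambda_k>0,\qquad k^{-1/2}\lambda_k\to0,\qquad k^{(g-1)/2}\lambda_k\to\infty. \tag{T}
$$
Every $g>0$ is allowed.

Ciuperca (2016) estimates model (1) by applying this penalty on each candidate segment, with a tuning parameter that depends on the segment length. The sum of the penalized losses is then minimized over the change-points. Her multiphase results (Theorems 3.2 and 3.3 of the arXiv version) are stated for a tuning parameter tending to zero. For sparsity they also require $k^{g/2-1}\lambda_k\to\infty$, which then forces $g>2$. Her single-phase theory uses a divergent tuning parameter, and her simulations use $\lambda_k=k^{2/5}$ and lead to the recommendation $g>1$. This leaves open how much of the range (T) is available when there are change-points.

We answer this question for fixed parameters and for bounded deterministic designs that are nondegenerate on long intervals (assumptions (H1)–(H3) below). For a nondecreasing sequence satisfying (T), the answers are as follows.

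- The oracle properties hold in every such model if and only if $\sup_k(\lambda_{2k}-\lambda_k)<\infty$.
- If $g<1$, sparsity fails in some such model. If $g\ge1$ and $(\lambda_k)$ is subadditive, it holds in all of them.
- For $\lambda_k=k^{2/5}$ and phase lengths of order $n$, the best bound valid in all these models is $o_P(n^{-3/10})$, in place of $O_P(n^{-1/2})$.

The counterexamples satisfy the assumptions of Ciuperca (2016) on the design, the errors and the phase lengths. They rely on a feature of her model, the simultaneous change of the quantile and of the regression parameters.

Informally, the reason is that the penalty is also a price on the length of a phase. Shortening a phase of length $k$ by $d$ observations saves a penalty of order $(\lambda_{2k}-\lambda_k)d/k$. If the two regression functions differ by about $\eta$ on these observations, the loss grows by about $d\eta^2$. The move is therefore profitable when $\eta^2\ll(\lambda_{2k}-\lambda_k)/k$, and it shifts the coefficients of the neighbouring phase by about $d\eta/k$.

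Let us compare with earlier work. Bai (1998) treats multiphase median regression without variable selection. Penalties depending on the segment are used in Ciuperca (2013, 2014), and a fused penalty in Ciuperca and Maciak (2020). The closest positive result is due to Lee, Liao, Seo and Shin (2018). They obtain oracle properties in a high-dimensional quantile regression with one threshold, for i.i.d. data and a risk that grows linearly away from the true threshold. Their upper bound for the penalized threshold estimator is slower than $n^{-1}$, and they re-estimate the threshold without the penalty. We take this idea from them in Proposition 3.5, where no such growth condition is needed.

Regression functions that meet at the change-point were studied, without penalty, by Feder (1975) and by Hidalgo, Lee and Seo (2019). The latter show that, at a kink, least squares locates the threshold only at rate $n^{-1/3}$, but the coefficients keep their oracle law. We show that a penalty depending on the length can destroy this stability when the contact is of order two or more. To our knowledge, neither the necessary conditions nor the lower bounds below have appeared before.

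Some notation. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. The norm $\|\cdot\|$ is Euclidean and $[x]$ is the integer part. An interval $I$ is a set of consecutive integers, with cardinality $|I|$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and "w.h.p." for "with probability tending to 1".

Section 2 defines the estimator and describes its objective function. Section 3 gives the upper bounds, the lower bound and the exact conditions. Section 4 treats the polynomial model. The proofs are collected in Section 5.

## 2. Adaptive LASSO quantile for a multiphase model

Put $Z_i=(1,X_i^t)^t$ and $\theta=(b,\phi^t)^t$, with coordinates numbered $0,\dots,p$. Let $I_r^0=(l^0_{r-1},l^0_r]$, $m_r=|I_r^0|$ and $m=\min_rm_r$. With $e_i=\varepsilon_i-b_r^0$, model (1) becomes
$$
Y_i=Z_i^t\theta_r^0+e_i,\qquad i\in I_r^0 .
$$
The numbers $p$ and $K\ge1$ are fixed and known. The vectors $\theta_r^0$ are fixed interior points of a cube $\Theta=[-R,R]^{p+1}$, and $\theta^0_r\ne\theta^0_{r+1}$. The design is deterministic. The design and the change-points may depend on $n$.

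Fix $a\in(1/2,1)$. We call the model *regular* if it satisfies the following assumptions.

**(H1)** The $e_i$ are independent. In phase $r$, the function $F_r(x)=P[e_i<x]$ depends neither on $i$ nor on $n$. It satisfies $F_r(0)=\tau$ and has a continuous positive density $f_r$ near 0.

**(H2)** $m\ge n^a$ for large $n$.

**(H3)** $\|Z_i\|\le C$ and $m_r^{-1}\sum_{i\in I_r^0}Z_iZ_i^t\to\Omega_r$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$, the smallest eigenvalue of $|I|^{-1}\sum_{i\in I}Z_iZ_i^t$ is at least $c_\epsilon$ on all intervals with $|I|\ge\epsilon m$.

Let $\rho_\tau(x)=x(\tau-1_{x<0})$. For an interval $I$, define
$$
L_I(\theta)=\sum_{i\in I}\rho_\tau(Y_i-Z_i^t\theta),\qquad
L_I^*(\theta)=L_I(\theta)+\lambda_{|I|}\sum_{j=1}^p\hat\omega_{I,j}|\phi_j| .
$$
Here $\hat\theta_I=(\hat b_I,\hat\phi_I)$ minimizes $L_I$ on $\Theta$, the weights are $\hat\omega_{I,j}=|\hat\phi_{I,j}|^{-g}$, and $\infty\cdot0=0$. Let $\hat\theta_I^*$ minimize $L_I^*$ on $\Theta$.

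A partition $l=(l_1,\dots,l_K)$ has segments $I_r(l)=(l_{r-1},l_r]$, with $l_0=0$ and $l_{K+1}=n$. It is *admissible* if every segment has at least $n^a$ observations. The estimators of Ciuperca (2016) are
$$
\hat l^*\in\arg\min_lS^*(l),\qquad S^*(l)=\sum_{r=1}^{K+1}\min_\Theta L^*_{I_r(l)},\qquad \hat\theta_r^*=\hat\theta^*_{I_r(\hat l^*)}, \tag{2}
$$
where $l$ ranges over the admissible partitions. We also let $\tilde l$ minimize the unpenalized sum $S(l)=\sum_r\min_\Theta L_{I_r(l)}$ over the same partitions. All results hold for any measurable choice of minimizers.

### 2.1 Oracle properties

Let $\mathcal A_r=\{j\ge1:\phi^0_{r,j}\ne0\}$ and $\mathcal S_r=\{0\}\cup\mathcal A_r$. Let $\Omega_{r,\mathcal S_r}$ be the submatrix of $\Omega_r$ with indices in $\mathcal S_r$. The two oracle properties are:

**(S)** For every $r$, w.h.p. $\{j\ge1:\hat\phi^*_{r,j}\ne0\}=\mathcal A_r$.

**(N)** For every $r$, $\sqrt{m_r}\,(\hat\theta_r^*-\theta_r^0)_{\mathcal S_r}$ converges in law to $\mathcal N\big(0,\tau(1-\tau)f_r(0)^{-2}\,\Omega_{r,\mathcal S_r}^{-1}\big)$.

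For centred regressors, (N) gives the limit law for the regression parameters stated in Ciuperca (2016).

### 2.2 Behaviour of the objective function

Throughout this subsection, the model is regular and (T) holds.

For a deterministic sequence $\delta_n\to0$, let $\mathcal L_n$ be the set of admissible partitions with $\sum_r|l_r-l_r^0|\le\delta_nm$. A possibly random admissible partition is *localized* if $\sum_r|l_r-l_r^0|=o_P(m)$. Equivalently, it belongs to $\mathcal L_n$ w.h.p. for some such sequence $\delta_n$.

For $l\in\mathcal L_n$, write $I_r=I_r(l)$. If $i\in I_r\cap I_q^0$, put $\Delta_i=Z_i^t(\theta_r^0-\theta_q^0)$, and call $i$ *misassigned* when $q\ne r$. Then
$$
Y_i-Z_i^t(\theta_r^0+u)=e_i-\Delta_i-Z_i^tu,\qquad i\in I_r .
$$
We measure the effect of the misassigned observations by
$$
Q_1(l)=\sum_{i=1}^n|\Delta_i|,\qquad Q_2(l)=\sum_{i=1}^n\Delta_i^2,\qquad B_r=\sqrt{m_r}+Q_1(l).
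$$
At most $\delta_nm$ observations are misassigned, so
$$
Q_1(l)\le C\delta_nm,\qquad Q_1(l)^2\le\delta_nm\,Q_2(l). \tag{3}
$$
In particular, $B_r/m_r\to0$ uniformly on $\mathcal L_n$.

The expected increase of the loss in phase $r$ is the convex function
$$
G_r(x)=E[\rho_\tau(e_i-x)-\rho_\tau(e_i)]=\int_0^x(F_r(y)-\tau)\,dy .
$$
By (H1), for $x$ in any bounded set,
$$
|F_r(x)-\tau|\le C|x|,\qquad cx^2\le G_r(x)\le Cx^2, \tag{4}
$$
and $G_r(x)/x^2\to f_r(0)/2$ as $x\to0$. We write $F_{(i)}$ and $G_{(i)}$ for the functions of the true phase of observation $i$. Finally, put
$$
A_r=\sum_{j\in\mathcal A_r}|\phi^0_{r,j}|^{1-g},\qquad \Pi(l)=\sum_{r=1}^{K+1}A_r\lambda_{|I_r|},\qquad \mathcal G(l)=\sum_{i=1}^nG_{(i)}(\Delta_i).
$$

The first lemma controls the fits on segments close to the true phases.

**Lemma 2.1.** *Uniformly in $l\in\mathcal L_n$, for every $r$,*
$$
\|\hat\theta_{I_r}-\theta_r^0\|+\|\hat\theta^*_{I_r}-\theta_r^0\|=O_P(B_r/m_r),
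$$
$$
\min_\Theta L_{I_r}=L_{I_r}(\theta_r^0)+O_P(B_r^2/m_r),\qquad
\min_\Theta L^*_{I_r}=L_{I_r}(\theta_r^0)+A_r\lambda_{|I_r|}+O_P(B_r^2/m_r).
$$

**Lemma 2.2.** *The partitions $\hat l^*$ and $\tilde l$ are localized.*

The next lemma separates the cost of misassignment, $\mathcal G$, from the price of the segment lengths, $\Pi$.

**Lemma 2.3.** *For every $\epsilon>0$, uniformly in $l\in\mathcal L_n$,*
$$
\Big|S^*(l)-\sum_{i=1}^n\rho_\tau(e_i)-\mathcal G(l)-\Pi(l)\Big|\le\epsilon\,Q_2(l)+O_P(1).
$$
*The same holds for $S$, without the term $\Pi$. Consequently $Q_2(\tilde l)=O_P(1)$ and, for every deterministic localized partition $\bar l$,*
$$
c\,Q_2(\hat l^*)+\Pi(\hat l^*)\le C\,Q_2(\bar l)+\Pi(\bar l)+O_P(1). \tag{5}
$$

Put $\kappa_k=(k^g\lambda_k)^{1/(1+g)}$. The last condition in (T) says that $\kappa_k/\sqrt k\to\infty$. Sparsity tolerates misassignment below the level $\kappa_k$, and normality below the level $\sqrt k$.

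**Lemma 2.4.** *Let $l$ be a localized partition, and consider the estimators $\hat\theta^*_{I_r(l)}$.*

*(i) If $Q_1(l)=o_P(\kappa_{|I_r|})$ for every $r$, they satisfy (S).*

*(ii) If $Q_1(l)=o_P(\sqrt m)$, they satisfy (S) and (N). By (3), this is the case when $Q_2(l)=O_P(1)$.*

Above the level $\sqrt{m_r}$, the estimators are governed by approximate linear equations.

**Lemma 2.5.** *Suppose that all the $F_r$ equal $F$, with density $f$ near 0. Let $l$ be localized, fix $r$, and put $I=I_r(l)$. Assume that $Q_2(l)=o_P(\sqrt{m_r})$ and that $Q_1(l)/\sqrt{m_r}\to\infty$ in probability. If $\theta_r^0+u$ is either $\hat\theta_I$ or $\hat\theta_I^*$, then*
$$
f(0)\Big|\sum_{i\in I}Z_{ij}(Z_i^tu+\Delta_i)\Big|\le\pi_j+o_P(Q_1(l)),\qquad j=0,\dots,p .
$$
*Here $\pi_j=\lambda_{|I|}\hat\omega_{I,j}$ for $\hat\theta_I^*$ and $j\ge1$, and $\pi_j=0$ in the other cases.*

## 3. Exact conditions on the tuning parameter

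Define
$$
D_k=\max_{k\le j\le2k}|\lambda_j-\lambda_k| .
$$
For a nondecreasing sequence, $D_k=\lambda_{2k}-\lambda_k$. The sequence is *subadditive* if $\lambda_{j+k}\le\lambda_j+\lambda_k$. Examples are $k^\beta$, with $0<\beta<1$, and $\log(1+k)$.

### 3.1 Upper bounds

**Theorem 3.1.** *Let the model be regular and let (T) hold.*

*(i) If $\sup_kD_k<\infty$, the estimator (2) satisfies (S) and (N).*

*(ii) If $(\lambda_k)$ is nondecreasing and subadditive, then*
$$
\|\hat\theta_r^*-\theta_r^0\|=O_P(m_r^{-1/2})+o_P\big(\sqrt{m\lambda_m}/m_r\big).
$$
*If in addition $g\ge1$, then (S) holds.*

Part (i) covers the sequences in (T) that tend to zero. For regular models, it therefore gives both oracle properties stated in Ciuperca (2016), without the condition $k^{g/2-1}\lambda_k\to\infty$. It also covers $g=1$ with $\lambda_k=\log(1+k)$, which is essentially the choice of Wang, Li and Jiang (2007) for one phase.

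### 3.2 Lower bound

We call a regular model *balanced* if

- $|I|^{-1}\sum_{i\in I}X_iX_i^t$ tends to the identity matrix along every sequence of intervals with $|I|\to\infty$;
- $|I|^{-1}\sum_{i\in I}X_i\to0$ along every sequence of intervals with $\liminf|I|/m>0$.

The first property gives assumption (A1bis) of Ciuperca (2016) on every interval of diverging length. For Gaussian or Cauchy errors, for example, the two properties give her assumption (A2) on the whole sample and on each phase. When $m\asymp n^a$, they give it on every admissible segment.

**Theorem 3.2.** *Let $(\lambda_k)$ be nondecreasing and satisfy (T), and let $F$ be any error law allowed by (H1). Let $n$ tend to infinity through an infinite set of integers. Take integers $M=M_n$ and numbers $s_n$ such that*
$$
2n^a\le M\le n/6,\qquad s_n\to\infty,\qquad s_n^2=o(D_M).
$$
*For each $\sigma\in\{0,1\}$, there is a balanced model with $p=K=2$, with $F_1=F_2=F_3=F$, with $M\le m\le m_2\le2M$ and with*
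$$
\theta_1^0=(-1,1,\sigma),\qquad\theta_2^0=(0,0,\sigma),\qquad\theta_3^0=(2,0,0),
$$
*in which the following hold w.h.p.*

*(i) $l_1^0-\hat l_1^*\ge M(s_n^2/D_M)^{1/4}$.*

*(ii) If $\sigma=1$, or if $\sigma=0$ and $M^{(g-1)/2}\lambda_{2M}=o(s_n^{1+g})$, then*
$$
\hat\phi^*_{2,2}-\phi^0_{2,2}\ge\frac{s_n}{4\sqrt M}.
$$

The two theorems match, which gives our main result.

**Theorem 3.3.** *Let $(\lambda_k)$ be nondecreasing and satisfy (T).*

*(i) The following statements are equivalent:*

- *(S) and (N) hold in every regular model;*
- *$\hat\theta_r^*-\theta_r^0=O_P(m_r^{-1/2})$ for all $r$ in every regular model;*
- *$\sup_k(\lambda_{2k}-\lambda_k)<\infty$.*

*They imply $\lambda_k=O(\log k)$ and $g\ge1$.*

*(ii) If $g<1$, then (S) fails in some regular model. If $(\lambda_k)$ is also subadditive, then (S) holds in every regular model if and only if $g\ge1$.*

*The failures in (i) and (ii) already occur in balanced models with $p=K=2$, for any prescribed error law allowed by (H1).*

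Thus $g=1$ is a true boundary for this estimator in the multiphase model, although it is not one for a single phase. For power sequences, we also obtain the exact worst-case rate.

**Corollary 3.4.** *Let $\lambda_k=k^\beta$, with $\max\{0,(1-g)/2\}<\beta<1/2$. In every regular model with $m\asymp n$,*
$$
\hat l_r^*-l_r^0=o_P(n),\qquad\|\hat\theta_r^*-\theta_r^0\|=o_P(n^{-(1-\beta)/2}).
$$
*For every positive sequence $\alpha_n\to0$, there is a balanced model with $m\asymp n$ in which, w.h.p.,*
$$
|\hat l_1^*-l_1^0|\ge\alpha_nn,\qquad|\hat\phi_{2,2}^*-\phi_{2,2}^0|\ge\alpha_nn^{-(1-\beta)/2}.
$$

### 3.3 Recovering the single-phase conditions

The restrictions of Theorem 3.3 disappear if the penalty is left out of the search for the change-points. They also disappear if the regression functions stay apart near each change-point.

**Proposition 3.5.** *Let the model be regular, let $g>0$, and let (T) hold.*

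*(i) The estimators $\hat\theta^*_{I_r(\tilde l)}$ satisfy (S) and (N).*

*(ii) Let $(\lambda_k)$ be nondecreasing and subadditive. Suppose that, for every $r\le K$ and every interval $I$ of the form $(k,l_r^0]$ or $(l_r^0,k]$,*
$$
\sum_{i\in I}\big(Z_i^t(\theta^0_{r+1}-\theta_r^0)\big)^2\ge c|I|-C. \tag{6}
$$
*Then $\hat l_r^*-l_r^0=O_P(1)$, and the estimator (2) satisfies (S) and (N).*

**Remark 3.6.** A condition such as (6) has to be added to obtain the bounded change-point error of Ciuperca (2016, Theorem 3.2), whatever the tuning. Take $\eta=0$ in the design (12) below, with a window $W$ of diverging length $o(m)$. The first two regression functions coincide on $W$, so the law of the data is the same whichever end of $W$ is the change-point. Hence no estimator has bounded error in all balanced models. Proposition 3.5(i) shows that the oracle properties do not need a bounded error.

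## 4. A polynomial phase followed by a plateau

The design of Theorem 3.2 is built from the sequence $(\lambda_k)$. The same phenomenon occurs with an ordinary polynomial design. Let $p\ge1$, $t_i=i/n$, $X_i=(t_i,\dots,t_i^p)^t$ and
$$
Y_i=(1/2-t_i)^p\,1_{t_i\le1/2}+e_i, \tag{7}
$$
where the $e_i$ are i.i.d. and satisfy (H1), with density $f$ near 0. Here $K=1$, $l^0=[n/2]$, $\theta_2^0=0$, $A_2=0$ and
$$
A_1=\sum_{j=1}^p\Big(\binom pj2^{j-p}\Big)^{1-g}.
$$
The model is regular, since the monomials are linearly independent on every interval and their Riemann sums converge uniformly.

**Theorem 4.1.** *In model (7), let $\lambda_k=k^\beta$ with $\max\{0,(1-g)/2\}<\beta<1/2$, and put*
$$
x_n=\Big(\frac{2^{2-\beta}\beta A_1}{f(0)}\Big)^{1/(2p)}n^{-(1-\beta)/(2p)} .
$$

*(i) If $\beta\le1/(2p+1)$, then $(l^0-\hat l^*)/n=O_P(n^{-1/(2p+1)})$. If $\beta>1/(2p+1)$, then $(l^0-\hat l^*)/n=x_n(1+o_P(1))$.*

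*(ii) If $\beta<1/(p+1)$, then (S) and (N) hold. If $\beta>1/(p+1)$, then $n^{(1-\beta)(p+1)/(2p)}\|\hat\theta_2^*-\theta_2^0\|$ is bounded away from 0 and $\infty$ in probability, so the rate is slower than $n^{-1/2}$.*

*(iii) If $g>(p-1)/(p+1)$, then (S) holds. If $g<(p-1)/(p+1)$, then $P[\hat\phi_2^*=0]\to0$.*

The boundary cases of (ii) and (iii) are not treated here. As $p$ grows, the critical values of $\beta$ and $g$ tend to 0 and 1, in agreement with Theorem 3.3.

Take $\beta=2/5$, as in the simulations of Ciuperca (2016). For a line followed by a plateau, the estimated break fraction has a systematic error of order $n^{-3/10}$. For a parabola followed by a plateau, the parameters of the second phase converge at rate $n^{-9/20}$. In the latter model, of the two powers used in those simulations, $g=1.225$ recovers the plateau w.h.p., while $g=9/40$ selects a false regressor w.h.p.

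## 5. Proofs

We first recall two standard tools. Define
$$
\Psi_I(\theta)=\sum_{i\in I}Z_i\big(\tau-1_{Y_i<Z_i^t\theta}\big),\qquad\bar\Psi_I(\theta)=E\Psi_I(\theta),\qquad\xi(J)=\sup_{I\subset J,\ \theta}\|\Psi_I(\theta)-\bar\Psi_I(\theta)\| ,
$$
where $I$ and $J$ are intervals. Expectations are always computed for fixed $I$ and $\theta$.

**Lemma 5.1.** *For independent $Y_i$ and bounded $Z_i$, every deterministic interval $J$ satisfies $E\xi(J)\le C|J|^{1/2}$.*

This is the maximal inequality for Vapnik–Chervonenkis classes. Indeed, fix a coordinate $j$ and symmetrize. It suffices to bound the expected supremum of the sums $|\sum_{i\in U}\pm Z_{ij}|$, with independent random signs, over the sets $U=\{i\in I:Y_i<Z_i^t\theta\}$.

Given the $Y_i$, these sets are traces on the points $(i,Z_i,Y_i)$ of intersections of three half-spaces. Their VC dimension is therefore bounded in terms of $p$. The vectors $|J|^{-1/2}(Z_{ij}1_{i\in U})_{i\in J}$ then have Euclidean covering numbers at most $(C/\epsilon)^C$ for $\epsilon\le1$, and Dudley's entropy bound gives the lemma. See van der Vaart and Wellner (1996, Lemma 2.3.6, Theorem 2.6.4 and Corollary 2.2.8).

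Since
$$
L_I(\theta')-L_I(\theta)=-\int_0^1(\theta'-\theta)^t\,\Psi_I\big(\theta+y(\theta'-\theta)\big)\,dy, \tag{8}
$$
we have, for all $I\subset J$,
$$
\big|L_I(\theta')-L_I(\theta)-E[L_I(\theta')-L_I(\theta)]\big|\le\xi(J)\,\|\theta'-\theta\| . \tag{9}
$$

The second tool is the quadratic expansion for one phase (Pollard, 1991; Koenker, 2005, proof of Theorem 4.1). In a regular model, uniformly for $v$ in bounded sets,
$$
L_{I_r^0}(\theta_r^0+v/\sqrt{m_r})-L_{I_r^0}(\theta_r^0)=-v^tU_n+\tfrac12f_r(0)\,v^t\Omega_rv+o_P(1), \tag{10}
$$
where $U_n=m_r^{-1/2}\Psi_{I_r^0}(\theta_r^0)$ converges in law to $\mathcal N(0,\tau(1-\tau)\Omega_r)$.

We now derive the results of Sections 3 and 4 from the lemmas of Section 2, and then prove these lemmas.

### 5.1 Theorem and Proposition proofs

**Proof of Theorem 3.1.** By Lemma 2.2, and by (5) with $\bar l=l^0$,
$$
Q_2(\hat l^*)\le C\max_r\big|\lambda_{|I_r(\hat l^*)|}-\lambda_{m_r}\big|+O_P(1),\qquad |I_r(\hat l^*)|=m_r+o_P(m). \tag{11}
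$$

(i) W.h.p., the two lengths in (11) differ by a factor less than 2. The maximum is then at most $\sup_kD_k$. Thus $Q_2(\hat l^*)=O_P(1)$, and Lemma 2.4(ii) applies.

(ii) Monotonicity and subadditivity give $|\lambda_j-\lambda_k|\le\lambda_m$ whenever $|j-k|\le m$. Since $\lambda_m\ge\lambda_1>0$, (11) gives $Q_2(\hat l^*)=O_P(\lambda_m)$. By (3), $Q_1(\hat l^*)=o_P(\sqrt{m\lambda_m})$, and Lemma 2.1 gives the rate.

If $g\ge1$, then for large $k$ we have $\lambda_k\le k$, so
$$
\kappa_k=k(\lambda_k/k)^{1/(1+g)}\ge\sqrt{k\lambda_k}.
$$
For $k\ge m/2$ we also have $\lambda_k\ge\lambda_{2k}/2\ge\lambda_m/2$. Hence $\kappa_{|I_r(\hat l^*)|}\ge\sqrt{m\lambda_m}/2$ w.h.p., and Lemma 2.4(i) gives (S). ∎

**Proof of Theorem 3.2.** Throughout, $n$ is large and $R>2$.

*Step I. Construction.* Write $D=D_M$ and $s=s_n$, and put
$$
\epsilon=(s^2/D)^{1/4},\qquad h=\lceil\epsilon M\rceil,\qquad\eta=\epsilon\sqrt{D/M}.
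$$
We have $D\to\infty$, $D\le\lambda_{2M}=o(\sqrt M)$ and $D^{-1/4}\le\epsilon\to0$. It follows that
$$
\eta\to0,\qquad h/M\to0,\qquad h/\sqrt M\to\infty,\qquad hD/M\to\infty,\qquad h\eta\ge s\sqrt M .
$$

We choose one stretch on which $\lambda_k$ grows at least at about its average rate, and another on which it grows at most at about that rate. The sum
$$
\sum_{k=M-4h}^{2M-1}(\lambda_{k+4h}-\lambda_k)
$$
counts each increment $\lambda_j-\lambda_{j-1}$, $M<j\le2M$, exactly $4h$ times, so it is at least $4hD$. The sum
$$
\sum_{k=M}^{2M-7h}(\lambda_{k+7h}-\lambda_k)
$$
counts only these increments, each at most $7h$ times, so it is at most $7hD$. Hence there are integers $k_1\in[M-4h,2M)$ and $k_2\in[M,2M-7h]$ with
$$
\lambda_{k_1+4h}-\lambda_{k_1}\ge\frac{4hD}{M+4h},\qquad\lambda_{k_2+7h}-\lambda_{k_2}\le\frac{7hD}{M-7h}.
$$
Set
$$
l_1^0=k_1+5h,\qquad l_2^0=k_1+k_2+6h,\qquad W=(k_1,l_1^0].
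$$
Then $M\le m_1\le3M$, $M\le m_2=k_2+h\le2M$ and $m_3\ge2M$. In particular, (H2) holds.

The design is
$$
X_{i2}=(-1)^i,\qquad X_{i1}=\begin{cases}1+\eta X_{i2},&i\in W,\\(-1)^{[i/2]},&i\notin W.\end{cases} \tag{12}
$$
The sequences $(-1)^i$, $(-1)^{[i/2]}$ and their product have bounded partial sums. Therefore, uniformly over all intervals $I$,
$$
\sum_{i\in I}X_{i1}=|I\cap W|+O(1),\qquad\sum_{i\in I}X_{i2}=O(1),\qquad\sum_{i\in I}X_iX_i^t=|I|\,\mathrm{Id}+O(1+\eta|I|). \tag{13}
$$
Since $|W|=o(m)$ and $\eta\to0$, (H3) holds with $\Omega_r=\mathrm{Id}$, and the model is balanced. We have $A_1=1+\sigma$, $A_2=\sigma$ and $A_3=0$.

*Step II. The first change-point is displaced.* Consider the misassigned observations of a partition in $\mathcal L_n$. There are three kinds.

- For $i\in W$, we have $\Delta_i=1-X_{i1}=-\eta X_{i2}$.
- Near $l_1^0$ and outside $W$, they form one interval, on which $|\Delta_i|=2$ for two out of any four consecutive indices.
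- Near $l_2^0$, we have $|\Delta_i|=|2-\sigma X_{i2}|\ge1$.

Let $d$ be the number of observations outside $W$ that are misassigned by $\hat l^*$. The list shows that $d\le Q_2(\hat l^*)+4$ w.h.p. By (5) with $\bar l=l^0$, and since $\Pi\ge0$,
$$
Q_2(\hat l^*)\le C\lambda_{3M}+O_P(1)=o_P(\sqrt M),\qquad\text{so that}\qquad d=o_P(\sqrt M). \tag{14}
$$
In particular $d\le h$ w.h.p. The segment $I=I_2(\hat l^*)$ satisfies $m_2-d\le|I|\le m_2+5h+d$. Hence, w.h.p.,
$$
k_2\le|I|\le k_2+7h\le2M. \tag{15}
$$

Now use $\bar l=(k_1,l_2^0)$. This partition is admissible, because $k_1\ge M/2\ge n^a$, and it is localized. We have $Q_2(\bar l)=5h\eta^2=5\epsilon^2hD/M$. Thus (5) gives
$$
\Pi(\hat l^*)-\Pi(\bar l)\le C\epsilon^2hD/M+O_P(1)=o_P(hD/M).
$$
On the other hand, if (15) holds and $\hat l_1^*\ge k_1+4h$, then the choice of $k_1$ and $k_2$ gives
$$
\Pi(\hat l^*)-\Pi(\bar l)\ge(1+\sigma)\frac{4hD}{M+4h}-\sigma\frac{7hD}{M-7h}\ge\frac{hD}{2M}.
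$$
Hence $\hat l_1^*<k_1+4h=l_1^0-h$ w.h.p., which proves (i).

*Step III. The coefficient of $X_2$ is biased.* By Step II, $w=|I\cap W|\ge h$ w.h.p., so that $\eta w\ge s\sqrt M$. Write $Q_1=Q_1(\hat l^*)$. By (14),
$$
Q_1=\eta w(1+o_P(1)),\qquad\sum_{i\in I}X_{i2}\Delta_i=-Q_1(1+o_P(1)).
$$
In particular, the hypotheses of Lemma 2.5 hold for $r=2$.

Let $\theta_2^0+u$ be $\hat\theta_I$ or $\hat\theta_I^*$. Lemma 2.1 gives $\|u\|=O_P(Q_1/M)$. By (13),
$$
\sum_{i\in I}X_{i2}Z_i^tu=|I|u_2+o_P(Q_1).
$$
So, whenever $\pi_2=o_P(Q_1)$, Lemma 2.5 with $j=2$ and (15) yield
$$
u_2=\frac{Q_1}{|I|}(1+o_P(1))\ge\frac{s}{4\sqrt M}\quad\text{w.h.p.} \tag{16}
$$
For $\hat\theta_I$ we have $\pi_2=0$, so (16) holds. It remains to check the condition on $\pi_2$ for $\hat\theta_I^*$.

If $\sigma=1$, then $\hat\omega_{I,2}\to1$ in probability, and $\pi_2=O_P(\lambda_{2M})=o_P(\sqrt M)$.

If $\sigma=0$, then (16) for $\hat\theta_I$ gives, w.h.p.,
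$$
\pi_2\le\lambda_{2M}(4\sqrt M/s)^g=o(s\sqrt M),
$$
by the additional hypothesis in (ii). In both cases (16) holds for $\hat\theta_I^*$, which proves (ii). ∎

**Proof of Theorem 3.3.** We shall apply Theorem 3.2 along a sequence of integers $M\to\infty$. The corresponding sample size may be taken as $n=6M$, which gives $m\asymp n$, or as $n=[(M/2)^{1/a}]$, which gives $m\asymp n^a$. For the remaining sample sizes, use (12) with $W=\emptyset$ and three phases of nearly equal length. The resulting model is balanced.

(i) The third statement implies the first by Theorem 3.1(i), and the first implies the second. If the third is false, choose the integers $M$ so that $D_M\to\infty$. Theorem 3.2, with $\sigma=1$ and $s_n=D_M^{1/4}$, shows that $\sqrt{m_2}(\hat\phi^*_{2,2}-1)\to\infty$ in probability along the corresponding sample sizes. So the second statement is false.

If $D_k$ is bounded, summation over the powers of 2 gives $\lambda_k=O(\log k)$. Condition (T) then requires $g\ge1$.

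(ii) Let $g<1$ and $\gamma=(1-g)/(1+g)>0$. Put
$$
\mu_M=\big(M^{(g-1)/2}\lambda_{2M}\big)^{2/(1+g)}=\lambda_{2M}(\lambda_{2M}/M)^\gamma .
$$
By (T), $\mu_M\to\infty$, and $\mu_M\le\lambda_{2M}M^{-\gamma/2}$ for large $M$.

Suppose that $D_M\le C\mu_M$ for all $M$. Then, for large $M$,
$$
\lambda_{2M}\le\frac{\lambda_M}{1-CM^{-\gamma/2}} .
$$
The product of these factors over the large powers of 2 converges, so $(\lambda_k)$ is bounded. This contradicts (T), since $g<1$.

Hence $D_M/\mu_M\to\infty$ along some sequence. Take $s_n^2=\sqrt{D_M\mu_M}$. Then $s_n^2=o(D_M)$ and $\mu_M=o(s_n^2)$, and the latter is the additional hypothesis of Theorem 3.2(ii). With $\sigma=0$, that theorem shows that the zero coefficient $\phi^0_{2,2}$ is selected w.h.p. along this sequence. Thus (S) fails. The converse, for subadditive sequences, is Theorem 3.1(ii). ∎

**Proof of Corollary 3.4.** The upper bounds follow from Lemma 2.2 and Theorem 3.1(ii). For the lower bounds, apply Theorem 3.2 with
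$$
\sigma=1,\qquad M=[n/6],\qquad s_n=\gamma_n\sqrt{D_M},\qquad\gamma_n=\max\{\sqrt{\alpha_n},1/\log n\}.
$$
Since $D_M=(2^\beta-1)M^\beta$, the two errors are w.h.p. at least $c\sqrt{\gamma_n}\,n$ and $c\gamma_nn^{-(1-\beta)/2}$. The claim follows because $\gamma_n\to0$ and $\gamma_n/\alpha_n\to\infty$. ∎

**Proof of Proposition 3.5.** Part (i) follows from Lemmas 2.2, 2.3 and 2.4(ii).

For (ii), let $d=\sum_r|\hat l_r^*-l_r^0|$ and $\lambda_0=0$. By (6), (11) and subadditivity, w.h.p.,
$$
cd-C\le Q_2(\hat l^*)\le C\lambda_d+O_P(1).
$$
Since $\lambda_k=o(k)$, this gives $d=O_P(1)$. Then $Q_2(\hat l^*)=O_P(1)$, and Lemma 2.4(ii) applies. ∎

**Proof of Theorem 4.1.** (i) Choose $\delta_n\to0$ so that $\hat l^*\in\mathcal L_n$ w.h.p. and $\delta_n/x_n\to\infty$. Write $l=l^0-nx$. A misassigned observation has $|\Delta_i|=|1/2-t_i|^p$. Hence, uniformly on $\mathcal L_n$,
$$
Q_1(l)=\frac{n|x|^{p+1}}{p+1}+O(1),\qquad Q_2(l)=\frac{n|x|^{2p+1}}{2p+1}+O(1),
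$$
$$
\mathcal G(l)=\Big(\frac{f(0)}2+o(1)\Big)Q_2(l),\qquad\Pi(l)-\Pi(l^0)=-(c_0+o(1))\,n^\beta x,
$$
where $c_0=2^{1-\beta}\beta A_1$. Define
$$
\Phi_n(x)=\frac{f(0)\,n|x|^{2p+1}}{2(2p+1)}-c_0n^\beta x .
$$
Lemma 2.3 shows that, for every $\epsilon>0$, uniformly on $\mathcal L_n$,
$$
|S^*(l)-S^*(l^0)-\Phi_n(x)|\le\epsilon\big(n|x|^{2p+1}+n^\beta|x|\big)+O_P(1). \tag{17}
$$
Let $\hat x=(l^0-\hat l^*)/n$. Since $S^*(\hat l^*)\le S^*(l^0)$, we get $n|\hat x|^{2p+1}\le Cn^\beta|\hat x|+O_P(1)$. Therefore
$$
\hat x=O_P\big(x_n+n^{-1/(2p+1)}\big). \tag{18}
$$
This proves the claim for $\beta\le1/(2p+1)$.

If $\beta>1/(2p+1)$, then $n^\beta x_n\to\infty$ and $\hat x/x_n=O_P(1)$. By the definition of $x_n$,
$$
\Phi_n(x_ny)=c_0n^\beta x_n\Big(\frac{|y|^{2p+1}}{2p+1}-y\Big).
$$
By (17), $(S^*(l)-S^*(l^0))/(c_0n^\beta x_n)$ differs from the bracket by $o_P(1)$, uniformly for bounded $y=x/x_n$. The bracket has its unique minimum at $y=1$, and the possible values of $y$ form a grid of mesh $1/(nx_n)\to0$. Hence $\hat x/x_n\to1$ in probability.

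(ii) and (iii). Put $q_n=nx_n^{p+1}/(p+1)$. Then
$$
q_n\asymp n^{1-(1-\beta)(p+1)/(2p)},\qquad\kappa_n=n^{1-(1-\beta)/(1+g)} .
$$
By (18), $Q_1(\hat l^*)=O_P(q_n)+o_P(\sqrt n)$. We have $q_n=o(\sqrt n)$ when $\beta<1/(p+1)$, and $q_n=o(\kappa_n)$ when $g>(p-1)/(p+1)$. Lemma 2.4 gives the two positive statements.

Now let $\beta>1/(p+1)$. This is automatic when $g<(p-1)/(p+1)$, because $\beta>(1-g)/2$. By (i),
$$
Q_1(\hat l^*)=q_n(1+o_P(1)),\qquad q_n/\sqrt n\to\infty,\qquad Q_2(\hat l^*)=O_P(n^\beta x_n)=o_P(\sqrt n).
$$
So Lemma 2.5 applies to $I=I_2(\hat l^*)$. The misassigned observations satisfy $\Delta_i\le0$ w.h.p., and their $t_i$ tend uniformly to $1/2$ in probability. Hence
$$
\sum_{i\in I}Z_i\Delta_i=-q_n(z+o_P(1)),\qquad z=(1,2^{-1},\dots,2^{-p})^t .
$$
Moreover, $|I|^{-1}\sum_{i\in I}Z_iZ_i^t\to\Omega_2$ in probability, where $(\Omega_2)_{jk}=2\int_{1/2}^1t^{j+k}dt$.

Put $v=|I|\hat\theta_I/q_n$ and $v^*=|I|\hat\theta_I^*/q_n$. Both are $O_P(1)$ by Lemma 2.1. Lemma 2.5 gives
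$$
v=\Omega_2^{-1}z+o_P(1),\qquad f(0)\,|(\Omega_2v^*-z)_j|\le\pi_j/q_n+o_P(1). \tag{19}
$$
For $j=0$ we obtain $(\Omega_2v^*)_0=1+o_P(1)$. So $\|v^*\|$ is bounded away from zero w.h.p., which completes (ii).

Finally, let $g<(p-1)/(p+1)$, so that $\kappa_n=o(q_n)$. We have $(\Omega_2)_{00}=z_0=1$, while $(\Omega_2)_{j0}>z_j$ for every $j\ge1$. Thus $z$ is not a multiple of column 0 of $\Omega_2$, and $(\Omega_2^{-1}z)_j\ne0$ for some $j\ge1$. For this $j$, the first part of (19) gives $\hat\omega_{I,j}=O_P((n/q_n)^g)$. Hence
$$
\pi_j/q_n=O_P\big((\kappa_n/q_n)^{1+g}\big)=o_P(1).
$$
On the event $\hat\phi_2^*=0$, relation (19) for the coordinates $0$ and $j$ reads
$$
v_0^*=1+o_P(1),\qquad(\Omega_2)_{j0}v_0^*=z_j+o_P(1).
$$
Since $(\Omega_2)_{j0}>z_j$, the probability of this event tends to zero. ∎

### 5.2 Lemma proofs

Let $J_r=(l^0_{r-1}-m,l_r^0+m]\cap[1,n]$. For large $n$, this deterministic interval contains $I_r(l)$ for every $l\in\mathcal L_n$. By Lemma 5.1, $\xi(J_r)=O_P(\sqrt{m_r})$. For $I\subset I_r(l)$,
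$$
\bar\Psi_I(\theta_r^0+u)=-\sum_{i\in I}Z_i\big(F_{(i)}(\Delta_i+Z_i^tu)-\tau\big). \tag{20}
$$

**Proof of Lemma 2.1.** Let $\theta_r^0+u\in\Theta$. The expectation of $L_{I_r}(\theta_r^0+u)-L_{I_r}(\theta_r^0)$ is
$$
\sum_{i\in I_r}\big[G_{(i)}(\Delta_i+Z_i^tu)-G_{(i)}(\Delta_i)\big].
$$
The interval $I_r\cap I_r^0$ has at least $m_r/2$ elements, and $\Delta_i=0$ on it. By (4) and (H3), it contributes at least $cm_r\|u\|^2$. By convexity and (4), each remaining term is at least
$$
(F_{(i)}(\Delta_i)-\tau)Z_i^tu\ge-C|\Delta_i|\,\|u\| .
$$
With (9), we obtain
$$
L_{I_r}(\theta_r^0+u)-L_{I_r}(\theta_r^0)\ge cm_r\|u\|^2-\zeta_nB_r\|u\|, \tag{21}
$$
where $\zeta_n=O_P(1)$ depends neither on $l$ nor on $u$.

At the minimizer, the left side is nonpositive, so $\|\hat\theta_{I_r}-\theta_r^0\|\le\zeta_nB_r/(cm_r)$. The right side is always at least $-\zeta_n^2B_r^2/(4cm_r)$. This proves the statements for $L_{I_r}$.

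Since $B_r/m_r\to0$ uniformly, it follows that
$$
\hat\omega_{I_r,j}=|\phi^0_{r,j}|^{-g}+O_P(B_r/m_r),\qquad j\in\mathcal A_r .
$$
We also have $\lambda_{|I_r|}=o(\sqrt{m_r})$ uniformly. The penalty at $\theta_r^0$ is therefore $A_r\lambda_{|I_r|}+O_P(B_r^2/m_r)$.

When $\theta_r^0$ is replaced by $\theta_r^0+u$, only the terms of the penalty with $j\in\mathcal A_r$ can decrease. W.h.p., they decrease by at most $\sqrt{m_r}\|u\|$ in total, for all $l$ and $u$. Hence (21) holds for $L^*_{I_r}$, with $\zeta_n+1$ in place of $\zeta_n$. The remaining statements follow as before. ∎

**Proof of Lemma 2.2.** Let $l$ be $\hat l^*$ or $\tilde l$, and let $\theta_r\in\Theta$ be the corresponding fit on $I_r=I_r(l)$. Penalties are nonnegative, and Lemma 2.1 applies at $l^0$. Hence
$$
\sum_rL_{I_r}(\theta_r)\le S^*(l^0)=\sum_{i=1}^n\rho_\tau(e_i)+o_P(\sqrt n).
$$
Apply (9), with $J=[1,n]$, on each interval $I_r\cap I_q^0$ to the pair $\theta_r,\theta_q^0$. Since $\Theta$ is bounded, (4), Lemma 5.1 and (H2) give
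$$
\sum_{r,q}\ \sum_{i\in I_r\cap I_q^0}\big(Z_i^t(\theta_r-\theta_q^0)\big)^2=O_P(\sqrt n)=o_P(m). \tag{22}
$$

Fix $\epsilon\in(0,1/2)$. Suppose that no coordinate of $l$ is within $\epsilon m$ of $l_q^0$. Then the $[\epsilon m]$ observations on each side of $l_q^0$ all belong to one segment $I_r$. By (H3), the left side of (22) is at least
$$
cm\big(\|\theta_r-\theta_q^0\|^2+\|\theta_r-\theta_{q+1}^0\|^2\big)\ge\tfrac c2\,m\,\|\theta_q^0-\theta^0_{q+1}\|^2 ,
$$
with $c$ depending on $\epsilon$. This event has probability tending to zero.

Thus, w.h.p., each of the $K$ disjoint neighbourhoods of the true change-points contains one of the $K$ ordered coordinates of $l$. This means that $|l_q-l_q^0|\le\epsilon m$ for all $q$. ∎

**Proof of Lemma 2.3.** By (3), $B_r^2/m_r\le2+2\delta_nQ_2(l)$. Lemma 2.1 therefore gives, uniformly on $\mathcal L_n$,
$$
S^*(l)=\sum_{i=1}^n\rho_\tau(e_i-\Delta_i)+\Pi(l)+O_P\big(1+\delta_nQ_2(l)\big),
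$$
and the same relation for $S$ without $\Pi$. It remains to control the sum of the centred variables
$$
\rho_\tau(e_i-\Delta_i)-\rho_\tau(e_i)-G_{(i)}(\Delta_i).
$$

Fix one change-point and one direction of displacement. Let $N_k$ be the sum of these variables over the first $k\le m$ observations in that direction, and let $V_k$ be the corresponding sum of the $\Delta_i^2$. The summands are independent and do not depend on $k$.

Since $|\rho_\tau(e_i-\Delta_i)-\rho_\tau(e_i)|\le|\Delta_i|$, Hoeffding's lemma shows that $\exp(\pm2\epsilon N_k-2\epsilon^2V_k)$ are supermartingales starting from 1. The maximal inequality for nonnegative supermartingales gives
$$
P\Big[\sup_k(|N_k|-\epsilon V_k)>x\Big]\le2e^{-2\epsilon x}.
$$
There are only $2K$ choices of change-point and direction, so the expansion follows.

By (4), $cQ_2\le\mathcal G\le CQ_2$. Take $\epsilon=c/2$, and choose $\delta_n$ so that $\mathcal L_n$ contains $\bar l$, $\hat l^*$ and $\tilde l$ w.h.p. The inequalities $S(\tilde l)\le S(l^0)$ and $S^*(\hat l^*)\le S^*(\bar l)$ then give the two consequences. ∎

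**Proof of Lemma 2.4.** Fix $r$ and write $I=I_r(l)$.

(i) By Lemma 2.1, $\hat\theta_I^*$ is consistent, so its coordinates in $\mathcal A_r$ are nonzero w.h.p.

Let $j\notin\mathcal S_r$, and let $\theta'\in\Theta$ be obtained from $\hat\theta_I^*$ by setting coordinate $j$ to zero. Every point $\theta_r^0+u$ between $\hat\theta_I^*$ and $\theta'$ satisfies $\|u\|\le\|\hat\theta_I^*-\theta_r^0\|=O_P(B_r/m_r)$. At these points, (20) and (4) give
$$
\|\Psi_I(\theta_r^0+u)\|\le\xi(J_r)+C\big(Q_1(l)+m_r\|u\|\big)=O_P(B_r).
$$
By (8), passing from $\hat\theta_I^*$ to $\theta'$ increases the loss by at most $O_P(B_r)|\hat\phi^*_{I,j}|$. It decreases the penalty by $\lambda_{|I|}\hat\omega_{I,j}|\hat\phi^*_{I,j}|$.

We have $|\hat\phi_{I,j}|=O_P(B_r/m_r)$. Also $B_r=o_P(\kappa_{|I|})$, by the hypothesis and (T). Hence
$$
\frac{B_r}{\lambda_{|I|}\hat\omega_{I,j}}=O_P\Big(\frac{B_r^{1+g}}{\lambda_{|I|}|I|^g}\Big)=O_P\big((B_r/\kappa_{|I|})^{1+g}\big)=o_P(1).
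$$
Since $\hat\theta_I^*$ is a minimizer, $\hat\phi^*_{I,j}=0$ w.h.p.

(ii) Property (S) follows from (i). By Lemma 2.1, $\hat v=\sqrt{m_r}(\hat\theta_I^*-\theta_r^0)=O_P(1)$.

The symmetric difference of $I$ and $I_r^0$ consists of at most two intervals $I'$. Each lies w.h.p. in a deterministic interval of length at most $2\delta_nm$. By Lemma 5.1 and (4), uniformly for bounded $v$,
$$
\|\Psi_{I'}(\theta_r^0+v/\sqrt{m_r})\|\le O_P(\sqrt{\delta_nm})+C\Big(Q_1(l)+\frac{\delta_nm\|v\|}{\sqrt{m_r}}\Big)=o_P(\sqrt{m_r}).
$$
By (8), the expansion (10) thus remains true with $I$ in place of $I_r^0$.

For bounded $v$ supported on $\mathcal S_r$, the penalty changes by $O_P(\lambda_{|I|}/\sqrt{m_r})=o_P(1)$. So (10) also holds for $L_I^*$ on this subspace, which contains $\hat v$ w.h.p. Comparing $\hat v$ with the minimizer of the strictly convex quadratic in (10) on the subspace gives
$$
\hat v_{\mathcal S_r}=f_r(0)^{-1}\Omega_{r,\mathcal S_r}^{-1}(U_n)_{\mathcal S_r}+o_P(1).
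$$
This implies (N). ∎

**Proof of Lemma 2.5.** Write $Q_1=Q_1(l)$. By hypothesis, $B_r/Q_1\to1$ in probability. Define
$$
\Lambda(u)=f(0)\sum_{i\in I}Z_i(Z_i^tu+\Delta_i).
$$
For every $\epsilon>0$, (H1) gives a constant $C_\epsilon$ such that
$$
|F(x)-\tau-f(0)x|\le\epsilon|x|+C_\epsilon x^2,\qquad x\in\mathbb R .
$$
Fix $N>0$. By (20), for $\|u\|\le NQ_1/m_r$,
$$
\|\Psi_I(\theta_r^0+u)+\Lambda(u)\|\le\xi(J_r)+C\epsilon(1+N)Q_1+CC_\epsilon\big(Q_2(l)+N^2Q_1^2/m_r\big).
$$
The first and last terms are $o_P(Q_1)$, and $\epsilon$ is arbitrary. Hence the supremum $E_N$ of the left side over this ball is $o_P(Q_1)$.

Now let $u$ be the error of the estimator under consideration. By Lemma 2.1, for large $N$ and $n$, with probability arbitrarily close to 1, $u$ is interior to the ball and $\theta_r^0+u$ is interior to $\Theta$.

Change coordinate $j$ by $\pm y$, for small $y>0$. The penalty increases by at most $\pi_jy$. By (8) and the continuity of $\Lambda$, the loss increases by at most $\pm y\Lambda_j(u)+yE_N+o(y)$ as $y\to0$. The total change is nonnegative, so
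$$
|\Lambda_j(u)|\le\pi_j+E_N .
$$
This proves the lemma. ∎
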